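# The Cost of Being Bayesian in Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

An online Conformal Prediction (CP) algorithm is *data-centric* if it depends on the past observations but not on their order. Bayesian predictors with an iid likelihood are data-centric under any prior. Zhang, Lu and Yang (2024) showed that a data-centric algorithm can have optimal adversarial regret at all confidence levels. They left two problems open: making their objection to the coverage frequency error quantitative, and obtaining group-conditional guarantees. We address both for the entire data-centric class.

- If a data-centric algorithm has the correct coverage frequency on all sequences, then on a simple family of iid streams it degenerates into alternating between nearly empty and nearly full sets.
- With $K$ overlapping groups, the optimal data-centric group-conditional regret is $\tilde\Theta(\min\{T,\sqrt{2^KT}\})$ in the worst case. Algorithms that use the order achieve $O(\sqrt{T\log K})$.

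More generally, when the covariates are known up to order, we determine the data-centric minimax regret of *every* group family up to logarithmic factors. It is $\max_k\min\{T/k,\sqrt{\pi(k)T}\}$, where $\pi$ is the dual shatter function. This rate is attained by partitioning the covariate space and sharing nothing between the cells. The lower bound shows that any substantial sharing of data across a group boundary can be exploited by reordering the data.

## 1 Introduction

Online CP turns the scores of a black-box model into confidence sets, without statistical assumptions. We use the following protocol. In each round $t=1,\ldots,T$:

1. Nature reveals a covariate $x_t\in\mathcal X$.
2. For each queried confidence level $\alpha\in(0,1)$, the algorithm outputs a threshold $r_t(\alpha)\in\mathbb R$. The confidence set consists of the labels with score at most $r_t(\alpha)$.
3. Nature reveals the score $r_t^*\in[0,1]$ of the true label.

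Two performance metrics are standard. The *coverage frequency error* compares $\alpha$ with the fraction of rounds in which $r_t^*\le r_t(\alpha)$. The *regret* compares the algorithm with the best fixed threshold under the quantile loss $l_\alpha(r,r^*)=(\mathbf 1[r\ge r^*]-\alpha)(r-r^*)$.

A guarantee over the whole population can hide poor performance on a subpopulation. Let $\mathcal G$ be a family of subsets of $\mathcal X$, called *groups*, which always includes $\mathcal X$ itself. The *group-conditional regret* on $g\in\mathcal G$ is
$$
\mathrm{Reg}_T(g,\alpha)=\sum_{t:\,x_t\in g}l_\alpha(r_t(\alpha),r_t^*)-\min_{r\in[0,1]}\sum_{t:\,x_t\in g}l_\alpha(r,r_t^*).
$$

### 1.1 Background

Most online CP algorithms follow Gibbs and Candès (2021) in adjusting the threshold according to their own past errors. Zhang, Lu and Yang (2024) call this approach "iterate-centric" and advocate a "data-centric" alternative. Their algorithm reports the quantiles of a mixture of a uniform prior and the empirical score distribution. Its sets are nested in $\alpha$, its regret is $O(\sqrt T)$ at every level, and on iid data its dataset-conditional coverage converges to $\alpha$.

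We formalize their term as follows. Let $S_t$ be the multiset $\{(x_i,r_i^*):i\le t\}$.

**Definition.** An algorithm is *data-centric* if $r_t(\alpha)=\mathsf A(S_{t-1},x_t,\alpha,\omega)$ for a measurable map $\mathsf A$ and a random seed $\omega$ independent of the data. The map may depend on $T$ and $\mathcal G$.

This class contains any rule computed from a Bayesian posterior under an iid likelihood, even if the prior is hierarchical or changes with $t$. It also contains regularized quantile regression, full CP with a symmetric score, exponential weights over fixed predictors, and non-linearized Follow the Regularized Leader. It does not contain gradient descent or discounted methods.

Zhang, Lu and Yang argue informally that coverage frequency is an iterate-centric goal, and they favor regret. Group-conditional regret looks well suited to their approach. Its benchmark depends only on $S_T$, and sharing information among overlapping subpopulations is a traditional strength of Bayesian modeling. This leads to our question:

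*Which adversarial guarantees can be achieved without knowing the order of the data?*

### 1.2 Our Result

We first confirm the informal argument. No data-centric algorithm has both sublinear regret and vanishing coverage frequency error (Theorem 1).

Our main result is that, with overlapping groups, regret also requires the order. The *atoms* of a collection of groups are the nonempty classes of covariates with identical memberships. The *dual shatter function* $\pi(k)$ is the largest number of atoms generated by at most $k$ groups of $\mathcal G$. Define
$$
\Gamma_T(\mathcal G)=\max_{k\ge1}\ \min\left\{\frac Tk,\ \sqrt{\pi(k)T}\right\}.
$$

Fix $\alpha$. Every data-centric algorithm has worst-case group-conditional regret $\tilde\Omega(\Gamma_T)$. This holds even in the *transductive* setting, where the multiset of all $T$ covariates is announced in advance. In that setting, a simple algorithm achieves $\tilde O(\Gamma_T)$ at all levels with nested sets (Theorems 2–4). For several basic families, we also match the lower bound with fully adversarial covariates.

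| Groups | Covariates | Using the order | Data-centric (this paper) |
|---|---|---|---|
| $K$ binary attributes | adversarial | $O(\sqrt{T\log K})$ | $\tilde\Theta(\min\{T,\sqrt{2^KT}\})$ |
| Any $K$ groups with $m$ atoms, large $T$ | adversarial | $O(\sqrt{T\log K})$ | $\Theta(\sqrt{mT})$ |
| Boxes in $\{1,\dots,T\}^d$ | adversarial | $\tilde O(\sqrt T)$ | $\tilde\Theta(T^{(d+1)/(d+2)})$ |
| Halfspaces in $\mathbb R^d$ | transductive | $\tilde O(\sqrt T)$ | $\tilde\Theta(T^{(d+1)/(d+2)})$ |

For example, with $\log_2T$ binary attributes, every data-centric algorithm has regret $T/\mathrm{polylog}(T)$. Using the order, regret $O(\sqrt{T\log\log T})$ is achievable.

### 1.3 Related Work

**Online CP.** Bastani et al. (2022) pointed out that alternating between the empty and full sets gives the correct coverage frequency. Theorem 1 shows that data-centric algorithms with this guarantee are driven to that behavior. Angelopoulos, Jordan and Tibshirani (2025) and Ramalingam, Kiyani and Roth (2025) showed that low regret does not imply coverage. We show that the two are incompatible within the data-centric class.

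Algorithms that use the order can combine coverage with low regret and nested sets (Ding, Gibbs and Tibshirani, 2025). They can also combine it with optimal iid behavior (Gui, Barber and Ma, 2026).

**Group-conditional regret.** Blum and Lykouris (2020) obtained group-conditional regret bounds from sleeping experts. In the version of Acharya et al. (2024), one runs a no-regret learner for each group and combines the learners at an additional cost of $O(\sqrt{T\log|\mathcal G|})$. This gives the third column of the table, where in the transductive setting one counts only groups that differ on the announced covariates. These methods track their own past losses. To our knowledge, it was not known that dependence on the order is necessary.

**Potentials and path independence.** Potentials that depend on order-free statistics are a general tool for ordinary regret (Foster, Rakhlin and Sridharan, 2018). The idea that path independence forces a potential to exist appears in market making (Abernethy, Chen and Wortman Vaughan, 2013) and in regret analysis (Gofer and Mansour, 2016). We use an approximate version for each group and show that the resulting potentials conflict.

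The integration by parts in our proofs is in the spirit of the van Trees inequality (Gill and Levit, 1995). Our dyadic prior resembles the tree noise of Dwork et al. (2010).

### 1.4 Notation

We write $v=\alpha(1-\alpha)$ and drop $\alpha$ from $r_t(\alpha)$ when it is fixed. The multiset $S+z$ is $S$ with one more copy of $z$. The multiset of all $T$ covariates is the *design*.

Let $V_T^{\rm adv}$ be the infimum, over data-centric algorithms, of $\sup\mathbb E_\omega\mathrm{Reg}_T(g,\alpha)$. The supremum is over fixed data sequences and $g\in\mathcal G$. Let $V_T^{\rm tr}\le V_T^{\rm adv}$ be the same quantity when $\mathsf A$ may also depend on the design.

The symbols $c,C,C_0$ denote positive absolute constants. Asymptotic notation treats $\alpha$ and $d$ as fixed, and a tilde hides powers of $\log T$. Proofs are in Appendix A.

## 2 The Need for Order

We start with coverage, where the main mechanism appears without covariates. For a fixed $\alpha$, define the worst-case unnormalized coverage error
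$$
D_t=\sup_{r^*_{1:t}}\left|\mathbb E_\omega\sum_{i=1}^t\big(\mathbf 1[r_i^*\le r_i]-\alpha\big)\right|.
$$

We test the algorithm on benign data. Draw $\theta\sim\mathrm{Beta}(2,2)$, and then draw iid scores from the density
$$
p_\theta(y)=2\theta(1-y)+2(1-\theta)y,\qquad y\in[0,1].
$$
Let $F_\theta$ be its distribution function. The dataset-conditional coverage probability in round $t$ is $\kappa_t=F_\theta(r_t)$. Ideally $\kappa_t(1-\kappa_t)\approx v$, whereas this product is zero for the empty and full sets.

**Theorem 1.** *Every data-centric algorithm satisfies, for all $1\le s\le T$,*
$$
\sum_{t=s}^T\mathbb E[\kappa_t(1-\kappa_t)]\le24D_T+6\sum_{t=s}^T\frac{D_t}t.\tag{1}
$$
*Moreover, if $\rho$ is its worst-case expected regret and $T\ge48/v$, then*
$$
D_T+\rho\ge v^3T/3000.
$$

Gradient descent makes both $D_T$ and $\rho$ of order $\sqrt T$. By (1), a data-centric algorithm with $D_t=O(\sqrt t)$ has conditional coverage in $[0.01,0.99]$ on only $O(\sqrt T)$ rounds in expectation.

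Group-conditional coverage includes marginal coverage, so it faces the same obstruction. We therefore turn to group-conditional regret.

## 3 Algorithm and Analysis

Algorithm 1 selects $k$ groups and runs the algorithm of Zhang, Lu and Yang separately on each of their atoms. Calibrating separately on disjoint cells is known as Mondrian CP (Vovk, Gammerman and Shafer, 2005). The selection step is an entropy version of the low-crossing constructions in computational geometry (Chazelle and Welzl, 1989). We identify groups with their indicators and measure entropy $H$ in bits.

> **Algorithm 1: Bayesian beliefs on a greedy partition.**
>
> **Require:** the design and an integer $k\ge1$.
>
> 1. Let $X$ be a uniformly random element of the design. For $j=1,\dots,k$, choose $g_j\in\mathcal G$ to maximize $H(g_j(X)\mid g_1(X),\dots,g_{j-1}(X))$.
> 2. In round $t$, find the atom of $g_1,\dots,g_k$ that contains $x_t$. Let $n$ be the number of earlier scores in this atom, and let $\bar P$ be their empirical distribution.
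> 3. With $\lambda=(n+1)^{-1/2}$, output the $\alpha$-quantile of $\lambda\,\mathrm{Unif}[0,1]+(1-\lambda)\bar P$ for each queried $\alpha$.

The algorithm is deterministic and data-centric, and its thresholds are nondecreasing in $\alpha$.

### 3.1 Analysis: Upper Bound

**Theorem 2.** *For every sequence with the given design, every $g\in\mathcal G$ and every $\alpha$, Algorithm 1 guarantees*
$$
\mathrm{Reg}_T(g,\alpha)\le C_0\sqrt{\pi(k)T}+\frac{T\log_2T}{2k}.
$$

The first term is the cost of learning each cell from scratch. The second accounts for the cells that $g$ cuts.

### 3.2 Analysis: Lower Bound

One might expect a hierarchical prior to reduce the first term by sharing data among cells. Our central theorem rules this out.

**Theorem 3.** *Suppose that $k\ge1$ groups of $\mathcal G$ generate at least $m$ atoms, where $1\le m\le T$. Let $L=1+\lceil\log_2m\rceil$ and $\tau=v/2$. Then*
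$$
V_T^{\rm tr}\ \ge\ 10^{-4}\,\frac{\tau T}{kL^{3/2}+\sqrt{\tau T/m}}.
$$
*This holds even when all scores belong to $\{0,1\}$.*

The proof studies how the average prediction on one atom responds to the score distribution on another. It has three parts.

- Low regret on $g$ *under every ordering* forces the average predictions, set to zero outside $g$, to be close to a gradient field.
- A gradient field has a symmetric Jacobian. Since the coordinates outside $g$ are zero, the predictions inside $g$ can barely respond, on average, to data outside $g$. Any two atoms are separated by a group, so each atom must rely on its own data.
- Low regret on $\mathcal X$ requires a strong response to a small shift shared by all atoms. A single atom has too few observations to detect this shift.

Combining the two bounds gives the characterization.

**Theorem 4.** *Let $T\ge2$.*

*(a) For every group family $\mathcal G$,*
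$$
\frac{c\,v}{\log^{3/2}T}\,\Gamma_T(\mathcal G)\le V_T^{\rm tr}\le C\,\Gamma_T(\mathcal G)\log T.
$$

*(b) Suppose that $\mathcal G$ consists of $K$ groups with $m$ atoms, and let $L$ be as in Theorem 3. If $T\ge2K^2mL^3/v$, then*
$$
c\sqrt{vmT}\le V_T^{\rm tr}\le V_T^{\rm adv}\le C_0\sqrt{mT}.
$$

*(c) If $\mathcal X=\{0,1\}^K$ and $\mathcal G$ consists of $\mathcal X$ and the sets $\{x:x_j=1\}$, then*
$$
\frac{c\,v}{\log^{5/2}T}\min\{T,\sqrt{2^KT}\}\le V_T^{\rm adv}\le C\min\{T,\sqrt{2^KT}\}.
$$

**The role of the prior.** Part (b) has no logarithmic gap. For any fixed finite family, fixed $\alpha$ and large $T$, no prior improves on treating the atoms separately by more than a constant factor in the worst case.

**The role of the order.** The obstruction disappears on exchangeable data. A data-centric algorithm can shuffle $S_{t-1}$ uniformly and feed it to any online algorithm. Under exchangeability, this preserves the joint law of $(r_t,x_t,r_t^*)$, and hence the expected regret on each group.

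**Relation to sleeping experts.** In part (c), give each group two experts that predict $0$ and $1$ and are awake only on that group. With binary scores, group-conditional regret is the regret to these experts. Hence, with $N$ sleeping experts and large $T$, any algorithm that ignores the order of past rounds has worst-case regret $2^{\Omega(N)}\sqrt T$.

### 3.3 Extension: Adversarial Covariates

If the design is unknown, the partition must be learned. It must be a function of the multiset, and changing it must not create large regret. We meet both requirements with a partition that only gets finer as data are added, together with a prior that anticipates future splits.

Let $\mathcal F$ be a finite nonempty family of sets such that each group is a Boolean combination of at most $q\ge1$ members of $\mathcal F$. For finite $\mathcal G$, one can take $\mathcal F=\mathcal G$ and $q=1$.

Call a subfamily of $\mathcal F$ *$\varepsilon$-separated* if, under some finitely supported distribution, any two of its members disagree with probability greater than $\varepsilon$. Let $M(\varepsilon)$ be the largest number of atoms of such a subfamily. Set
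$$
\Lambda=\big\lceil\log_2\big(2T(T+1)|\mathcal F|(|\mathcal F|+1)\big)\big\rceil,\qquad \eta=4\sqrt{M(\varepsilon)\Lambda/T}.
$$

**The partition.** Fix a priority order on $\mathcal F$. Let $d_S(f,f')$ count the observations in $S$ whose covariate lies in $f\triangle f'$. Define
$$
\mathcal N(S)=\{f\in\mathcal F:\ d_S(f,f')>\varepsilon T\text{ for every }f'\text{ preceding }f\},
$$
and let $\Pi(S)$ be the partition into atoms of $\mathcal N(S)$. This is the hard-core thinning rule of Matérn (1960). Adding data can only increase distances, so it can only enlarge $\mathcal N(S)$.

**The prior.** Draw a random function $h:\mathcal X\to[0,1]$ recursively, as in context-tree weighting (Willems, Shtarkov and Tjalkens, 1995).

- With probability $1/2$, $h$ is a constant drawn uniformly from $\{0,1/T,\dots,1\}$.
- Otherwise, draw $f$ uniformly from $\mathcal F$, and use independent copies of the construction on $f$ and on its complement.

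The recursion is a critical branching process, so it ends almost surely.

**The prediction.** For $a\subseteq\mathcal X$, let $\mathrm{Loss}(h;a,S)$ be the total quantile loss of $h$ on the observations of $S$ in $a$. If $a$ is the cell of $\Pi(S_{t-1})$ containing $x_t$, compute
$$
\frac{\mathbb E_h\big[h(x_t)\,e^{-\eta\,\mathrm{Loss}(h;a,S_{t-1})}\big]}{\mathbb E_h\big[e^{-\eta\,\mathrm{Loss}(h;a,S_{t-1})}\big]}.\tag{2}
$$
The algorithm, called *Refining*, outputs the average of (2) over all priority orders. It is deterministic and data-centric.

**Theorem 5.** *For $1/T\le\varepsilon\le1$, every data sequence and every $g\in\mathcal G$, Refining guarantees*
$$
\mathrm{Reg}_T(g,\alpha)\le\sqrt{M(\varepsilon)\Lambda T}+10q^2\Lambda^3\varepsilon T.
$$
*In particular, for axis-parallel boxes in $\{1,\dots,n\}^d$ with $n\ge T^{1/(d+2)}$ and $T\ge2$,*
$$
\Omega\big(T^{\frac{d+1}{d+2}}\log^{-3/2}T\big)\le V_T^{\rm adv}\le O\big(T^{\frac{d+1}{d+2}}\log^3(nT)\big).
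$$

Thus even groups defined by intervals of a single attribute raise the data-centric rate from $\sqrt T$ to $T^{2/3}$, up to logarithms. We do not claim that Refining is computationally efficient or monotone in $\alpha$.

## 4 Conclusion

Ignoring the order of the data does not change the optimal rate of marginal regret. It does make long-run coverage incompatible with low regret. With overlapping groups, it replaces the logarithm of the number of groups by the number of atoms in the large-$T$ regret bound. An algorithm that needs the better guarantees must retain some information about the order, such as its own past errors.

Our lower bound holds for every family in both covariate settings. The matching upper bound holds for every family in the transductive setting, and for the cases in Theorems 4(b), 4(c) and 5 with adversarial covariates. We leave open whether $V_T^{\rm adv}\le\Gamma_T(\mathcal G)\,\mathrm{polylog}(T|\mathcal G|)$ for every finite family.

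## Appendix

## A Omitted Proofs

### Proof of Theorem 1

**Step 1: a potential.** For a multiset $S$ of scores, let
$$
\gamma(S,y)=\mathbb P_\omega[y\le\mathsf A(S,\alpha,\omega)]-\alpha.
$$
Let $\Phi(S)$ be the maximum of $\sum_i\gamma(\{y_1,\dots,y_{i-1}\},y_i)$ over all orderings $y_1,y_2,\dots$ of $S$. Then $\Phi(\emptyset)=0$ and $|\Phi(S)|\le D_{|S|}$.

Appending $y$ to a maximizing ordering of $S$ shows that
$$
\sigma(S,y):=\Phi(S+y)-\Phi(S)-\gamma(S,y)\ge0.
$$
Along any sequence, telescoping gives $\sum_{t\le T}\sigma(S_{t-1},r_t^*)\le2D_T$.

**Step 2: differentiating in $\theta$.** Let $u_t(\theta)=\mathbb E_\theta\Phi(S_t)$, which is a polynomial in $\theta$. Let $\bar r_t$ be $r_t$ clipped to $[0,1]$. The function $\Phi$ is symmetric, and $\partial_\theta p_\theta(y)=2-4y$ integrates to zero. Therefore
$$
\begin{aligned}
\frac{u_t'(\theta)}t&=\mathbb E_\theta\int_0^1\Phi(S_{t-1}+y)(2-4y)\,dy\\
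&=2\,\mathbb E_\theta[\bar r_t(1-\bar r_t)]+\mathbb E_\theta\int_0^1\sigma(S_{t-1},y)(2-4y)\,dy.
\end{aligned}
$$
Since $\theta(1-\theta)|2-4y|\le p_\theta(y)$ and $\sigma\ge0$,
$$
2\theta(1-\theta)\,\mathbb E_\theta[\bar r_t(1-\bar r_t)]\le\theta(1-\theta)\frac{u_t'(\theta)}t+\mathbb E_\theta\,\sigma(S_{t-1},r_t^*).
$$

Integration by parts gives $\int_0^1\theta(1-\theta)u_t'\,d\theta=\int_0^1(2\theta-1)u_t\,d\theta\le D_t/2$. The density of $\theta$ is $6\theta(1-\theta)$. Integrating in $\theta$ and summing over $t$, we get
$$
\frac13\sum_{t=s}^T\mathbb E[\bar r_t(1-\bar r_t)]\le\sum_{t=s}^T\frac{D_t}{2t}+2D_T.
$$
As $p_\theta\le2$, we have $\kappa_t\le2\bar r_t$ and $1-\kappa_t\le2(1-\bar r_t)$. This proves (1).

**Step 3: regret.** Let $q_\theta$ be the $\alpha$-quantile of $F_\theta$. Clipping does not increase the loss, so the excess risk of $r_t$ over $q_\theta$ is at least
$$
\int_{q_\theta}^{\bar r_t}(F_\theta-\alpha)\,dy\ \ge\ \frac12\int_{q_\theta}^{\bar r_t}(F_\theta-\alpha)\,p_\theta\,dy=\frac{(\kappa_t-\alpha)^2}4.
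$$
Hence $\sum_t\mathbb E(\kappa_t-\alpha)^2\le4\rho$. We also have
$$
\kappa_t(1-\kappa_t)\ge v-|\kappa_t-\alpha|\ge\frac v2-\frac{(\kappa_t-\alpha)^2}{2v}.
$$

Apply (1) to the last $n=\lfloor vT/48\rfloor\ge vT/96$ rounds. For these rounds $t\ge T/2$. Moreover $D_t\le D_T+n$, because any sequence can be extended to length $T$. Thus
$$
\frac{nv}2-\frac{2\rho}v\le24D_T+\frac{12n}T(D_T+n)\le25D_T+\frac{nv}4.
$$
It follows that $v^3T/384\le25vD_T+2\rho\le7(D_T+\rho)$. ∎

### Proof of Theorem 2

For every $g\in\mathcal G$ and $j\le k$, monotonicity of conditional entropy and the greedy rule give
$$
H(g\mid g_{1:k})\le H(g\mid g_{1:j-1})\le H(g_j\mid g_{1:j-1}).
$$
Averaging over $j$ and using the chain rule, we get $H(g\mid g_{1:k})\le H(g_{1:k})/k\le(\log_2T)/k$.

For an atom $a$, let $n_a^+$ and $n_a^-$ count the design points in $a\cap g$ and $a\setminus g$. The binary entropy of $p$ is at least $2\min\{p,1-p\}$, so
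$$
\sum_a\min\{n_a^+,n_a^-\}\le\frac{T\log_2T}{2k}.
$$

Fix a comparator $r\in[0,1]$. Each round's loss difference lies in $[-1,1]$, so the regret against $r$ on $a\cap g$ is at most $n_a^+$. It is also at most the regret on all of $a$ plus $n_a^-$. By Lemma 1, it is therefore at most
$$
C_0\sqrt{n_a^++n_a^-}+\min\{n_a^+,n_a^-\}.
$$
Sum over the at most $\pi(k)$ atoms and apply Cauchy–Schwarz. ∎

### Proof of Theorem 3

**Step 1: setup.** Choose $m$ covariates with distinct membership vectors in $g_1,\dots,g_k$. Name them $1,\dots,m$ in the lexicographic order of these vectors. The design contains $n_x$ copies of $x$, where $\sum_xn_x=T$ and $n_x\le\lceil T/m\rceil\le2T/m$.

Use scores in $\{0,1\}$, and write an observation as $(x,b)$ with $b=\mathbf 1[r^*=0]$. For $r,r'\in[0,1]$,
$$
l_\alpha(r,r^*)-l_\alpha(r',r^*)=(r-r')(b-\alpha).\tag{3}
$$
Clipping predictions to $[0,1]$ and then averaging over $\omega$ does not increase any expected regret. We may thus assume that the algorithm is a deterministic map $r(S,x)\in[0,1]$. Let $\rho$ be its worst regret over all groups and all binary-score sequences with this design.

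For $\zeta\in\mathbb R^m$, let $p_x=\alpha+\tau\tanh\zeta_x$. Since $p\mapsto p(1-p)$ is 1-Lipschitz on $[0,1]$,
$$
\min\{p_x,1-p_x\}\ge p_x(1-p_x)\ge v-\tau=\tau.\tag{4}
$$
Under $\mathbb E_\zeta$, the design is presented in uniformly random order. Given this order, the bits $b_t\sim\mathrm{Bernoulli}(p_{x_t})$ are independent. The observations are then exchangeable. Define
$$
A_x(\zeta)=\mathbb E_\zeta\sum_{t:\,x_t=x}r_t\in[0,n_x],\qquad B_x(\zeta)=\tau(1-\tanh^2\zeta_x)\,A_x(\zeta).
$$
Every function of $\zeta$ that we differentiate is a polynomial in the variables $\tanh\zeta_x$. It is therefore bounded, and so are its derivatives. We write $\partial_x=\partial/\partial\zeta_x$.

**Step 2: each group has an approximate potential.** We claim that for every $g\in\mathcal G$ there is such a polynomial $\varphi_g$ with
$$
\sum_{x=1}^m\big|g(x)B_x(\zeta)-\partial_x\varphi_g(\zeta)\big|\le\Delta(\zeta):=\rho+\tau\sum_xn_x|\zeta_x|\qquad\text{for all }\zeta.\tag{5}
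$$

Let $S$ be a multiset whose covariates are contained in the design. Define $\Phi(S)$ as the maximum, over orderings of $S$, of
$$
\sum_ig(x_i)\,r(S_{i-1},x_i)\,(b_i-\alpha).
$$
Then $\Phi(\emptyset)=0$. By (3) with comparator $0$, we have $\Phi(S)\le\rho$ whenever $|S|=T$. Appending an observation to a maximizing ordering shows that
$$
\sigma(S,x,b):=\Phi(S+(x,b))-\Phi(S)-g(x)r(S,x)(b-\alpha)\ge0.
$$
Telescoping gives
$$
\mathbb E_\zeta\sum_{t=1}^T\sigma(S_{t-1},x_t,b_t)=\mathbb E_\zeta\Phi(S_T)-\sum_xg(x)A_x(p_x-\alpha)\le\Delta(\zeta).\tag{6}
$$

Set $\varphi_g=\sum_{t=1}^Tt^{-1}\mathbb E_\zeta\Phi(S_t)$. Differentiating $\mathbb E_\zeta\Phi(S_t)$ in $p_x$ produces one term for each of the $t$ observations. These terms are equal, by exchangeability and the symmetry of $\Phi$. Hence
$$
\frac1t\frac{\partial}{\partial p_x}\mathbb E_\zeta\Phi(S_t)=\mathbb E_\zeta\Big[\mathbf 1[x_t=x]\big(\Phi(S_{t-1}+(x,1))-\Phi(S_{t-1}+(x,0))\big)\Big].
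$$
The inner difference equals $g(x)r(S_{t-1},x)+\sigma(S_{t-1},x,1)-\sigma(S_{t-1},x,0)$. Sum over $t$ and multiply by $dp_x/d\zeta_x=\tau(1-\tanh^2\zeta_x)\le\tau$. This gives
$$
\begin{aligned}
|\partial_x\varphi_g-g(x)B_x|&\le\sum_t\mathbb E_\zeta\Big[\mathbf 1[x_t=x]\,\tau\big(\sigma(S_{t-1},x,1)+\sigma(S_{t-1},x,0)\big)\Big]\\
&\le\sum_t\mathbb E_\zeta\big[\mathbf 1[x_t=x]\,\sigma(S_{t-1},x_t,b_t)\big],
\end{aligned}
$$
where the second line uses (4). Summing over $x$ and applying (6) proves (5).

**Step 3: a prior on $\zeta$.** Put
$$
Q=154\,kL^{3/2}+\sqrt{\tau T/m}.
$$
Since $64\cdot154<10^4$, it suffices to prove $\rho\ge\tau T/(64Q)$. Suppose otherwise, and choose $\varepsilon$ with
$$
0<\varepsilon<\frac1{64Q}\le\frac1{64},\qquad\rho\le\varepsilon\tau T.
$$

Consider the dyadic intervals of $\{1,\dots,2^{L-1}\}$. Each point lies in exactly $L$ of them, and each interval is a disjoint union of at most $2L$ of them. Give each dyadic interval $I$ an independent Laplace variable $\xi_I$ with density $e^{-|\xi|/w}/(2w)$, where $w=\varepsilon/\sqrt{2L}$. Let $Z_x=\sum_{I\ni x}\xi_I$. Then
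$$
\mathbb EZ_x=0,\qquad\mathbb EZ_x^2=\varepsilon^2,\qquad\mathbb E|Z_x|\le\varepsilon.
$$

From now on, functions are evaluated at $\zeta=s\mathbf 1+Z$ with $|s|\le16\varepsilon$, and $\mathbb E$ is taken over $Z$. In particular,
$$
\mathbb E\Delta\le18\,\varepsilon\tau T.\tag{7}
$$

For an interval $U\subseteq\{1,\dots,m\}$, write $\partial_U=\sum_{x\in U}\partial_x$. If $I\subseteq\{1,\dots,m\}$ is dyadic, then $\partial_I$ is the derivative in $\xi_I$. For any bounded smooth $F$ with bounded gradient, integration by parts gives $\mathbb E\,\partial_IF=\mathbb E[F\operatorname{sign}(\xi_I)]/w$. Decomposing $U$ into dyadic intervals, we obtain
$$
|\mathbb E\,\partial_UF|\le\frac{2L}w\,\mathbb E|F|.\tag{8}
$$

Finally, define
$$
G(s)=\mathbb E\sum_xB_x(s\mathbf 1+Z),\qquad\text{so that}\qquad G'(s)=\mathbb E\sum_{x,x'}\partial_{x'}B_x.
$$
Steps 4 and 5 show that $G$ changes slowly. Step 6 shows that it must change quickly.

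**Step 4: the response to other atoms is small.** Fix $j\le k$. By the lexicographic naming, each atom of $g_1,\dots,g_{j-1}$ meets $\{1,\dots,m\}$ in an interval. (For $j=1$ there is a single atom.) The group $g_j$ divides this interval into an interval $U$ inside $g_j$ and an interval $W$ outside it.

Let $\mathcal P_j$ be the set of these pairs $(U,W)$ with both parts nonempty. The intervals occurring in $\mathcal P_j$ are disjoint. Any two distinct points have a unique first group that separates them. Hence, with $B_U=\sum_{x\in U}B_x$,
$$
\sum_{x\ne x'}\partial_{x'}B_x=\sum_{j=1}^k\ \sum_{(U,W)\in\mathcal P_j}\big(\partial_WB_U+\partial_UB_W\big).\tag{9}
$$

Let $e_x=g_j(x)B_x-\partial_x\varphi_{g_j}$ and $e_U=\sum_{x\in U}e_x$. For $(U,W)\in\mathcal P_j$,
$$
e_U=B_U-\partial_U\varphi_{g_j},\qquad e_W=-\partial_W\varphi_{g_j}.
$$
Mixed derivatives commute, so
$$
\partial_WB_U=\partial_We_U-\partial_Ue_W.
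$$
By (8), disjointness and (5),
$$
\sum_{(U,W)\in\mathcal P_j}|\mathbb E\,\partial_WB_U|\le\frac{2L}w\,\mathbb E\sum_x|e_x|\le\frac{2L}w\,\mathbb E\Delta.
$$

The complement of $g_j$ satisfies (5) with potential $\varphi_{\mathcal X}-\varphi_{g_j}$ and error $2\Delta$. The same argument then gives $\sum_{\mathcal P_j}|\mathbb E\,\partial_UB_W|\le(4L/w)\,\mathbb E\Delta$. Combining these bounds with (7) and (9),
$$
\Big|\mathbb E\sum_{x\ne x'}\partial_{x'}B_x\Big|\le\frac{6kL}w\cdot18\,\varepsilon\tau T=108\sqrt2\,kL^{3/2}\tau T\le153\,kL^{3/2}\tau T.\tag{10}
$$

**Step 5: the response to an atom's own data is small.** Differentiating the likelihood gives
$$
\frac{\partial A_x}{\partial p_x}=\mathrm{Cov}_\zeta\left(\sum_{t:\,x_t=x}r_t,\ \sum_{t:\,x_t=x}\frac{b_t-p_x}{p_x(1-p_x)}\right).
$$
The first variable lies in $[0,n_x]$, so its standard deviation is at most $n_x/2$. By (4), the second has variance at most $n_x/\tau$. Thus $|\partial A_x/\partial p_x|\le(n_x/2)\sqrt{n_x/\tau}$.

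Since $|\tanh'|\le1$ and $|\tanh''|\le1$,
$$
|\partial_xB_x|\le\tau n_x+\tau^2\,\frac{n_x}2\sqrt{\frac{n_x}\tau}\le\tau n_x\big(1+\sqrt{\tau T/m}\big).
$$
Summing over $x$ and adding (10) yields
$$
|G'(s)|\le Q\,\tau T\qquad\text{for }|s|\le16\varepsilon.\tag{11}
$$

**Step 6: the total response is large.** Apply the regret bound on $\mathcal X$ with the comparators $0$ and $1$. By (3), for every $\zeta$,
$$
\sum_xA_x\tanh\zeta_x\le\varepsilon T,\qquad\sum_x(n_x-A_x)\tanh(-\zeta_x)\le\varepsilon T.
$$
Since $16\varepsilon\le1/4$, we have $\tanh(16\varepsilon)\ge14\varepsilon$.

At $s=16\varepsilon$, it follows that $\tanh\zeta_x\ge14\varepsilon-|Z_x|$. The first inequality then gives
$$
14\varepsilon\,\mathbb E\sum_xA_x\le\varepsilon T+\sum_xn_x\,\mathbb E|Z_x|\le2\varepsilon T.
$$
Hence $G(16\varepsilon)\le\tau T/7$.

At $s=-16\varepsilon$, the second inequality gives $\mathbb E\sum_xA_x\ge6T/7$ in the same way. Also, $\mathbb E\tanh^2\zeta_x\le\mathbb E\zeta_x^2=257\varepsilon^2\le1/14$. Hence $G(-16\varepsilon)\ge\tau T(6/7-1/14)$.

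Together with (11), these estimates give
$$
\frac{\tau T}2\le G(-16\varepsilon)-G(16\varepsilon)\le32\,\varepsilon Q\,\tau T<\frac{\tau T}2,
$$
which is a contradiction. ∎

### Proof of Theorem 4

Since $\tau\le1$ and $L\le3\log_2T$, Theorem 3 implies
$$
V_T^{\rm tr}\ge\frac{c\,v}{\log^{3/2}T}\min\{T/k,\sqrt{mT}\}.\tag{12}
$$

**(a)** For each $k$, take $m=\min\{\pi(k),T\}$. The minimum in (12) then equals $\min\{T/k,\sqrt{\pi(k)T}\}$. Maximizing over $k$ proves the lower bound.

For the upper bound, let $k_0$ be the smallest $k$ with $\sqrt{\pi(k)T}\ge T/k$. Then $\Gamma_T\ge T/k_0$. If $k_0=1$, the trivial regret bound $T$ suffices. Otherwise, run Algorithm 1 with $k=k_0-1$. We have $T/k\le2\Gamma_T$, and minimality of $k_0$ gives $\sqrt{\pi(k)T}\le\Gamma_T$. Now apply Theorem 2.

**(b)** The condition on $T$ says that $KL^{3/2}\le\sqrt{\tau T/m}$. Theorem 3 with $k=K$ then gives the lower bound. For the upper bound, run steps 2 and 3 of Algorithm 1 on all $m$ atoms, which requires no knowledge of the design. Every group is a union of atoms, so Lemma 1 and Cauchy–Schwarz give $C_0\sqrt{mT}$.

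**(c)** The upper bound in (b) holds for every $T$, and regret is at most $T$. For the lower bound, use (12) with $k=\min\{K,\lfloor\log_2T\rfloor\}$ and $m=2^k\ge\min\{2^K,T/2\}$. As $m\le T$, the minimum in (12) is at least $\sqrt{mT}/k$. ∎

### Proof of Theorem 5

Fix the data sequence and a group $g$, and write $M=M(\varepsilon)$ and $\Pi_t=\Pi(S_t)$. By convexity of the loss, it suffices to bound the expected regret of the predictions (2) under a uniformly random priority order. In this proof, $r_t$ denotes those predictions.

Each $\mathcal N(S_t)$ is $\varepsilon$-separated: for $t\ge1$ use the empirical distribution of the covariates, and for $t=0$ it is a singleton. Thus $\Pi_t$ has at most $M$ cells. Also $\mathcal N(S_{t-1})\subseteq\mathcal N(S_t)$. The whole sequence of partitions therefore arises from $\Pi_0$ by at most $M$ splits, each dividing one cell by a member of $\mathcal F$.

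**Step 1: approximating $g$ with few changes.** Set $D=q\Lambda\varepsilon T$ and $J=q\Lambda^2$. We show that, with probability at least $1-1/T$, there are sets $\hat g_0,\dots,\hat g_T$ such that:

- $\hat g_t$ is a union of cells of $\Pi_t$;
- $d_{S_t}(\hat g_t,g)\le D$;
- $\hat g_t\ne\hat g_{t-1}$ for at most $J$ values of $t$.

For $f\in\mathcal F$ and an integer $j\ge0$, let $f_{t,j}$ be the first element, in priority order, of the ball
$$
\{f'\in\mathcal F:d_{S_t}(f,f')\le j\varepsilon T\}.
$$
These balls form a chain when either $t$ or $j$ is fixed. They equal $\mathcal F$ for $j\ge T$. So there are at most $2(T+1)$ chains for each $f$, and none depends on the priority order. By Lemma 2 and a union bound, with probability at least $1-1/T$, every one of these chains has at most $\Lambda$ distinct first elements. Assume this event.

Fix $f$ and $t$. The priority rank of $f_{t,j}$ is monotone in $j$, so $f_{t,j}=f_{t,j+1}$ for some $j<\Lambda$. Take the least such $j$ and call this element $\hat f_t$. Every member of $\mathcal F$ within distance $\varepsilon T$ of $\hat f_t$ lies in the ball with index $j+1$, in which $\hat f_t$ comes first. Therefore
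$$
\hat f_t\in\mathcal N(S_t),\qquad d_{S_t}(\hat f_t,f)\le\Lambda\varepsilon T.
$$

For fixed $j$, the rank of $f_{t,j}$ is monotone in $t$, so $f_{t,j}$ changes at most $\Lambda-1$ times. The element $\hat f_t$ is determined by $f_{t,0},\dots,f_{t,\Lambda}$, so it changes at most $\Lambda^2$ times.

Write $g$ as a Boolean combination of at most $q$ sets $f$, and replace each $f$ by $\hat f_t$. The resulting sets $\hat g_t$ have all three properties.

**Step 2: a potential for each cell.** Define
$$
\Psi(a,S)=-\eta^{-1}\log\mathbb E_h\,e^{-\eta\,\mathrm{Loss}(h;a,S)}.
$$
It has four properties.

1. $\Psi(a,S)$ lies between $0$ and the number of observations of $S$ in $a$, because losses lie in $[0,1]$.
2. For $f\in\mathcal F$, we have $\Psi(a,S)\le\Psi(a\cap f,S)+\Psi(a\setminus f,S)+\Lambda/\eta$. To see this, restrict the expectation to trees whose root splits on $f$. This event has probability $1/(2|\mathcal F|)\ge e^{-\Lambda}$, and the two subtrees are independent.
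3. For $r\in\{0,1/T,\dots,1\}$, we have $\Psi(a,S)\le\mathrm{Loss}(r;a,S)+\Lambda/\eta$. This constant has prior mass at least $1/(2T+2)\ge e^{-\Lambda}$.
4. If $x_t\in a\in\Pi_{t-1}$, then $l_\alpha(r_t,r_t^*)\le\Psi(a,S_t)-\Psi(a,S_{t-1})+\eta/8$. This follows from Jensen's inequality and Lemma 3, both applied under the weighted distribution in (2).

**Step 3: telescoping.** Let
$$
Y_t=\sum_{a\in\Pi_t,\ a\subseteq\hat g_t}\Psi(a,S_t),\qquad\text{so that }Y_0=0.
$$
We pass from $Y_{t-1}$ to $Y_t$ in three operations.

- Adding observation $t$ increases the sum by at least $\mathbf 1[x_t\in\hat g_{t-1}]\,l_\alpha(r_t,r_t^*)-\eta/8$, by property 4.
- Refining the partition decreases it by at most $\Lambda/\eta$ per split, by property 2.
- Replacing $\hat g_{t-1}$ by a different $\hat g_t$ decreases it by at most $d_{S_t}(\hat g_{t-1},\hat g_t)\le2D+1$, by property 1. Here both sets are unions of cells of $\Pi_t$.

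Consequently,
$$
\sum_{t:\,x_t\in\hat g_{t-1}}l_\alpha(r_t,r_t^*)\le Y_T+\frac{\eta T}8+\frac{M\Lambda}\eta+J(2D+1).
$$

There are at most $J+1$ stretches on which $\hat g_{t-1}$ is constant. Each contains at most $D+1$ rounds with $x_t\in g\setminus\hat g_{t-1}$. Moreover, rounding any $r\in[0,1]$ to the grid and using property 3 gives
$$
Y_T\le\mathrm{Loss}(r;g,S_T)+D+1+M\Lambda/\eta.
$$
Since $J,D\ge1$, the regret on the event of Step 1 is at most
$$
\frac{\eta T}8+\frac{2M\Lambda}\eta+J(2D+1)+(J+2)(D+1)\le\sqrt{M\Lambda T}+9JD.
$$
The complementary event contributes at most $1$ to the expected regret. As $JD=q^2\Lambda^3\varepsilon T$, this proves the first claim.

**Step 4: boxes.** Let $\mathcal F$ consist of the sets $\{x:x_i\le u\}$, and take $q=2d$. For each coordinate these sets are nested, so an $\varepsilon$-separated subfamily contains at most $1+1/\varepsilon$ of them. Hence $M(\varepsilon)\le(2+1/\varepsilon)^d$. Choosing $\varepsilon=T^{-1/(d+2)}$ gives the upper bound.

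For the lower bound, let $j=\lfloor T^{1/(d+2)}\rfloor$. The at most $dj$ boxes $\{x:x_i\le u\}$ with $1\le u\le j$ generate at least $j^d$ atoms. Apply (12) with $k=dj$ and $m=j^d$. ∎

### A.1 Auxiliary Lemmas

**Lemma 1** (Zhang, Lu and Yang, 2024, Theorem 2). *In round $i$, predict the $\alpha$-quantile of $i^{-1/2}\,\mathrm{Unif}[0,1]+(1-i^{-1/2})\bar P$, where $\bar P$ is the empirical distribution of the earlier scores. There is an absolute constant $C_0$ such that the regret after $n$ rounds is at most $C_0\sqrt n$, for every $n$, every $\alpha$ and every score sequence in $[0,1]$.*

The next lemma is a standard bound on the records of a random permutation.

**Lemma 2.** *Fix a chain of nonempty subsets of an $N$-element set, and give the elements a uniformly random priority order. The probability that the members of the chain have more than $\Lambda$ distinct first elements is at most $(N+1)2^{-\Lambda}$.*

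*Proof.* List the elements so that every member of the chain is a prefix of the list. The first element of a prefix is a *record*, meaning that it has higher priority than all elements listed before it. The events that position $i$ is a record are independent and have probability $1/i$. The number $R$ of records thus satisfies $\mathbb E\,2^R=\prod_{i\le N}(1+1/i)=N+1$. Apply Markov's inequality. ∎

**Lemma 3** (Hoeffding's lemma). *If $X$ takes values in $[0,1]$ and $\eta>0$, then $\mathbb EX\le-\eta^{-1}\log\mathbb E\,e^{-\eta X}+\eta/8$.*
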